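\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Ideal Variational Auto-Encoders: A singular observation model identifies the data manifold exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ability of a Variational Auto-Encoder to identify the data manifold exactly is governed by the shape of the peak of its observation model. The analysis concerns global optima in the large sample limit, with unrestricted encoder and decoder, for the reconstruction loss $s\log|x-\mu|+|x-\mu|^2/2\sigma^2$.

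A first contribution is a sharp criterion. For data with a smooth positive density on a closed $d$-dimensional manifold, the optimal decoder outputs have exactly this manifold as their support, for all small $\sigma$, if and only if $s>0$ and $d-1\le s<d$. The Normal model ($s=0$) instead displaces every output by $\sigma^2/2$ times the mean curvature vector, up to $O(\sigma^3)$.

A second contribution requires neither smoothness nor a small $\sigma$. For Ahlfors regular data of dimension $d\ge1$, and $s$ in an explicit interval below $d$, every optimal decoder takes its values in the data support, whatever $\sigma$. The same holds when the mean per-sample PSNR is maximized under a rate budget above a threshold. For a fixed regularity constant this threshold is $O(d\log 2d)$ nats, independently of the ambient dimension.
\end{abstract}

\section{Introduction}

A Variational Auto-Encoder (VAE) \cite{kingma,rezende} has to find the set on which the data lie, and how they are distributed on it. Berger and Sebag \cite{berger} call these tasks Pb (1) and Pb (2), and argue that Pb (1) hinges on the observation model. They consider data on a sphere of radius $R$ in $\R^D$ and a Normal model with $\sigma\ge R/\sqrt{D-1}$. The decoder then collapses to the center, even with infinite data and capacity. They advocate learning $\sigma$, and conclude by asking for observation models that follow the manifold without the cost of a full covariance matrix.

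Reducing $\sigma$ attenuates this failure but does not remove it, since the optimal decoder still describes too small a sphere \cite{dytso}. The known recovery results for Normal models \cite{dai,zheng} hold in the limit $\sigma\to0$, where the latent code carries an unbounded amount of information. Can any observation model solve Pb (1) \emph{exactly}, with a finite amount of information? This paper answers the question in the ideal setting of \cite{berger}: infinite data, unrestricted encoder and decoder, and global optimization. Consider the isotropic models
\begin{equation}
 p(x|z)\propto k_{s,\sigma}(x-\mu(z)),\qquad
 k_{s,\sigma}(x)=|x|^{-s}\exp\Big(-\frac{|x|^2}{2\sigma^2}\Big).
 \label{eq:family}
\end{equation}
The case $s=0$ is the Normal model. The case $\sigma=\infty$ arises when the variance of a Normal model is optimized for each sample.

The first claim of the paper is that the failure of the usual models comes from the shape of their peak. On data of dimension $d$, no symmetric unimodal model whose gradient is $O(|x|^{-b})$, with $b<d$, recovers the support, at any scale (Theorem~\ref{th:nogo}). For the Normal model on a smooth manifold, the error is given to leading order by the mean curvature (Theorem~\ref{th:normal}).

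The second and main claim is that a singular peak removes this failure.
\begin{itemize}
\item Let the data be Ahlfors regular of dimension $d\ge1$, which allows boundaries, corners, crossings and fractals. If $s$ is slightly below $d$, every optimal decoder takes its values in the data support, for every $\sigma\in(0,\infty]$. The excess loss of any other VAE bounds the distance of its outputs to the support (Theorem~\ref{th:main}).
\item For such data, $d$ need not be known. It suffices to maximize the mean per-sample PSNR under a large enough rate budget. The threshold is explicit and does not depend on $D$ (Corollary~\ref{cor:psnr}).
\item Let the data have a smooth positive density on a closed manifold. For small $\sigma$, the optimal outputs have exactly this manifold as their support if and only if $s>0$ and $d-1\le s<d$. They then match the data density up to a factor $1+O(\sigma^2)$, which also addresses Pb (2) (Theorem~\ref{th:smooth} and Corollary~\ref{cor:window}).
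\end{itemize}

Section~\ref{sec:formal} sets up the problem and reviews earlier work. Section~\ref{sec:peak} establishes the first claim. The second claim is proved in Section~\ref{sec:sharp} for regular data and in Section~\ref{sec:smooth} for smooth manifolds. The last section discusses the limits of the analysis.

\section{Formal Background and Related Work}\label{sec:formal}

Let $P$ be the data distribution on $\R^D$, $D\ge2$, with compact support $S$ of diameter $\ell$. A VAE consists of a prior $p(z)$, a measurable decoder $\mu(z)$ and an inference model $q(z|x)$. For an observation model proportional to $k(x-\mu(z))$, its loss is, up to a constant,
\begin{equation}
 \E_{x\sim P}\,\E_{z\sim q(\cdot|x)}\big[-\log k(x-\mu(z))\big]
 +\E_{x\sim P}\,D_{KL}\big(q(z|x)\,\|\,p(z)\big).
 \label{eq:vae}
\end{equation}
The second term is the \emph{rate}. All kernels $k$ below are positive and continuous away from the origin, and strictly decreasing along rays. For radial kernels we also write $k(r)$.

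Let $Q$ be the distribution of the output $\mu(z)$ under the prior. The minimum of Eq.~\eqref{eq:vae} over $q$ is reached at the posterior, and equals
\[
 L(Q)=-\int\log p_Q\,dP,\qquad p_Q(x)=\int k(x-\mu)\,dQ(\mu).
\]
The function $p_Q$ is bounded below on $S$ by a positive constant, so $L(Q)\in[-\infty,\infty)$. An unrestricted decoder can realize any $Q$. We call $Q$ \emph{optimal} if $L(Q)=\inf L>-\infty$. Pb (1) asks that $\supp Q=S$, and Pb (2) that $Q$ be close to $P$.

The following optimality conditions are classical \cite{csiszar,lindsay}. We recall their proof because our kernels are unbounded.

\begin{lemma}\label{lem:kkt}
Assume that $L(Q)$ is finite. Put $\nu=P/p_Q$ and $V(\mu)=\int k(x-\mu)\,d\nu(x)$. Then $Q$ is optimal if and only if $V\le1$ on $\R^D$. In that case $V=1$ $Q$-almost everywhere and, if $k$ is radial, $Q$ is supported in the convex hull of $S$.
\end{lemma}

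\begin{proof}
Let $Q$ be optimal. Comparing it with $(1-t)Q+t\delta_\mu$ gives
\[
 \int t^{-1}\log\Big(1+t\Big(\frac{k(x-\mu)}{p_Q(x)}-1\Big)\Big)dP(x)\le0 .
\]
Monotone convergence as $t\downarrow0$ yields $V(\mu)\le1$. Since $\int V\,dQ=1$, equality holds $Q$-almost everywhere. If $\mu$ is outside the convex hull, projecting it on the hull brings it strictly closer to every point of $S$. Hence $V(\mu)<1$ when $k$ is radial.

Conversely, Jensen's inequality gives, for any $Q'$,
\begin{equation}
 L(Q)-L(Q')=\int\log\frac{p_{Q'}}{p_Q}\,dP\le\log\int V\,dQ' ,
 \label{eq:jensen}
\end{equation}
which is nonpositive when $V\le1$.
\end{proof}

We also use the following consequence of the layer cake formula. If a measure $\nu$ satisfies $\nu(B(c,r))\le\Phi(r)$ for all $r$, with $\Phi$ continuous, increasing and zero at $0$, then
\begin{equation}
 \int\psi(|x-c|)\,d\nu(x)\le\int_0^\infty\psi\,d\Phi
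 \qquad\text{for every nonincreasing }\psi\ge0 .
 \label{eq:layer}
\end{equation}

\paragraph{Observation model.}
Dai and Wipf \cite{dai} and Zheng et al.\ \cite{zheng} study Normal models on manifolds as $\sigma\to0$. In that limit the loss can also diverge along models with a wrong density \cite{dai,loaiza} or too large a support \cite{koehler}. Heavier tails have been used for robustness \cite{takahashi}. Rybkin et al.\ \cite{rybkin} report better samples when the variance is optimized for each image.

For $s<D$ and $\sigma<\infty$, Eq.~\eqref{eq:family} defines a Kotz-type distribution \cite{fang}. For $s>0$ it is a Normal model with a random sharpness. Indeed, let $0<s<n$ and let $\beta$ follow the $\mathrm{Beta}(\frac{n-s}2,\frac s2)$ distribution. The substitution $u=1/\beta-1$ gives
\begin{equation}
 \E\Big[(2\pi\sigma^2\beta)^{-n/2}e^{-r^2/2\sigma^2\beta}\Big]
 =\frac{\Gamma(n/2)\,(2\sigma^2)^{(s-n)/2}}{\pi^{n/2}\,\Gamma((n-s)/2)}\;k_{s,\sigma}(r),
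 \label{eq:beta}
\end{equation}
and one takes $n=D$.

\paragraph{Rate and distortion.}
Minimizing $L$ is a rate-distortion problem \cite{csiszar,alemi}. For the squared error, Rose \cite{rose} showed that the optimal outputs of a scalar source are typically discrete, and Dytso and Cardone \cite{dytso} solved the case of the sphere. Riegler et al.\ \cite{riegler} bound the optimal distortion on manifolds and fractals. Blau and Michaeli \cite{blau} impose $Q=P$ as a constraint, and show that it generally has a cost. Our results show that, for a logarithmic distortion and regular data, the weaker constraint $\supp Q\subset S$ holds automatically beyond a finite rate.

\paragraph{Potential theory.}
For $\sigma=\infty$, the function $V$ is a Riesz potential. Frostman's maximum principle states that such a potential is bounded by its supremum on the support when $D-2\le s<D$ \cite{landkof}. A finite loss requires $s<d$, so this range is only available in codimension less than two. Lemma~\ref{lem:sweep} below gives a principle of this type on regular sets of any codimension. Its proof borrows from M.~Riesz the idea of sweeping a point mass onto a set (see \cite{landkof}). The limit $s\uparrow d$ was studied for equilibrium measures by Calef and Hardin \cite{calef}, and a minimum principle on regular sets appears in \cite{reznikov}.

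\section{Impact of the peak of the observation model}\label{sec:peak}

This section shows that the usual observation models cannot solve Pb (1), and then locates the outputs of the Normal model.

\subsection{A general non-identifiability result}

\begin{theorem}\label{th:nogo}
Assume that $P(B(c,r))\le Ar^d$ for all balls, with $d>0$. Let $k$ be even, positive and $C^1$ on $\R^D\setminus\{0\}$, with $x\cdot\nabla k(x)<0$. Assume that $|\nabla k(x)|=O(|x|^{-b})$ near the origin, where $0\le b<d$. Then the support of an optimal $Q$ never contains $S$.
\end{theorem}

\begin{proof}
The measure $\nu=P/p_Q$ is at most a multiple of $P$. Both $k$ and $\nabla k$ are $O(|x|^{-b})$ near the origin. By Eq.~\eqref{eq:layer}, the ball of radius $r$ around the singularity contributes $O(r^{d-b})$ to $k*\nu$ and to $(\nabla k)*\nu$, uniformly. These two functions are therefore continuous. Since $b<d\le D$ and $D\ge2$, we have $k\in W^{1,1}_{\rm loc}(\R^D)$. It follows that $V=k*\nu$ is $C^1$, with gradient $(\nabla k)*\nu$.

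Suppose that $S\subset\supp Q$. By Lemma~\ref{lem:kkt}, every point of $S$ maximizes $V$, so $\nabla V=0$ on $S$. As $\nabla k$ is odd,
\[
 0=\int y\cdot\nabla V(y)\,d\nu(y)=\frac12\iint(y-x)\cdot\nabla k(y-x)\,d\nu(x)\,d\nu(y)<0,
\]
a contradiction.
\end{proof}

The theorem covers the Normal and Student models with any fixed covariance matrix, the model $e^{-|x|/\sigma}$, and $k_{s,\sigma}$ for $0<s<d-1$. It holds at every scale, so no positive value of a shared $\sigma$, tuned or learned, avoids it.

\subsection{The bias of the Normal model}

We say that the data are \emph{smooth} if $S=M$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$, and $P$ has a positive $C^\infty$ density $f$ with respect to the volume $dx$ of $M$. Let $H$ be the mean curvature vector, that is, the trace of the second fundamental form $\mathrm{II}$. Put
\[
 \phi_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}.
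\]
For $x,y\in M$, the component of $x-y$ normal to $M$ at either point is $O(|x-y|^2)$. Hence there is a constant $C_0$ such that, if $y$ is a point of $M$ nearest to $\mu$ and $n=|\mu-y|$, then
\begin{equation}
 |x-\mu|^2\ge(1-C_0n)\,|x-y|^2+n^2\qquad(x\in M).
 \label{eq:reach}
\end{equation}

\begin{theorem}\label{th:normal}
Assume smooth data and the observation model $\mathcal N(\cdot,\sigma^2\mathbf I)$. There are $\sigma_0,C>0$ such that, for $\sigma\le\sigma_0$, every point $\mu$ in the support of every optimal $Q$ satisfies
\[
 \Big|\mu-y-\frac{\sigma^2}2H(y)\Big|\le C\sigma^3,
\]
where $y$ is the point of $M$ nearest to $\mu$.
\end{theorem}

\begin{proof}
Take $k=\phi_{\sigma^2}$ and $N=6d+9$. We solve the optimality conditions up to $O(\sigma^N)$, and then compare this approximate solution with $Q$.

\emph{Approximate potential.} Let $h=1+O(\sigma)$ be a polynomial in $\sigma$ with coefficients in $C^\infty(M)$, and let $W(\mu)=\int_Mk(x-\mu)h(x)\,dx$. Take $v$ normal to $M$ at $y$, with $|v|\le1$. In the integral $W(y+\sigma v)$, points away from $y$ contribute a term vanishing to all orders at $\sigma=0$. Near $y$, substitute
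\[
 x=\exp_y(\sigma u)=y+\sigma u+\tfrac12\sigma^2\,\mathrm{II}(u,u)+O(\sigma^3|u|^3).
\]
All derivatives of the new integrand are dominated by a Gaussian in $u$. Thus $W(y+\sigma v)$ is smooth in $(\sigma,y,v)$ up to $\sigma=0$, and
\begin{equation}
 W(y+\sigma v)=e^{-|v|^2/2}\,h(y)\Big(1+\frac\sigma2\,v\cdot H(y)\Big)+O(\sigma^2).
 \label{eq:laplace}
\end{equation}
By the implicit function theorem, for small $\sigma$ this function of $v$ has a unique maximizer $v_\sigma(y)=\sigma H(y)/2+O(\sigma^2)$. The maximizer and the maximal value $m_\sigma(y)$ are smooth in $(\sigma,y)$, and
\begin{equation}
 W(y+\sigma v)\le m_\sigma(y)-c\,|v-v_\sigma(y)|^2 .
 \label{eq:nondeg}
\end{equation}
At a distance $n\ge\sigma$ from $M$ we have $W\le e^{-1/2}+o(1)$. This follows from Eq.~\eqref{eq:reach} when $n\le\sqrt\sigma$, and from the decay of $k$ otherwise.

Suppose that $m_\sigma=1+\sigma^j\chi+O(\sigma^{j+1})$, with $j\ge1$ and $\chi\in C^\infty(M)$. Replacing $h$ by $h-\sigma^j\chi$ changes $W(y+\sigma v)$ by $-\sigma^j\chi(y)e^{-|v|^2/2}+O(\sigma^{j+1})$. The old and new maximizers are $O(\sigma)$, so the new maximal value is $1+O(\sigma^{j+1})$. By induction we can choose $h$ so that $m_\sigma=1+O(\sigma^N)$. Then $W\le1+O(\sigma^N)$ on $\R^D$.

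\emph{Approximate decoder.} Put $Y(y)=y+\sigma v_\sigma(y)$ and $Tg(x)=\int_Mk(x-Y(y))g(y)\,dy$. By the same substitution, $Tg$ is smooth in $(\sigma,x)$ and equals $g$ at $\sigma=0$. The same induction gives a positive $g=f+O(\sigma)$ with $Tg=f/h+O(\sigma^N)$. Since $\int m_\sigma g=\int h\,Tg$, we have $\int g=1+O(\sigma^N)$.

\emph{Comparison.} Let $Q$ be optimal and let $w=\log(p_Qh/f)$ on $M$. Comparing $Q$ with the normalized image of $g\,dy$ under $Y$ gives $\int w\,dP\ge-C\sigma^N$. Moreover $\int e^w\,dP=\int W\,dQ\le1+C\sigma^N$. Therefore
\[
 \int(e^w-1-w)\,dP\le 2C\sigma^N .
\]
As $Q$ is supported in the convex hull of $M$, the function $w$ is $O(\sigma^{-2})$-Lipschitz. If $|w|$ exceeded $\sigma^4$ somewhere, it would exceed $\sigma^4/2$ on a ball of radius $c\sigma^6$. The integral would then be at least $c'\sigma^{6d+8}$, which is impossible for small $\sigma$.

Hence $|w|\le\sigma^4$, and $V=(1+O(\sigma^4))W$. On $\supp Q$ we have $V=1$, so $W\ge1-O(\sigma^4)$ there. A point of $\supp Q$ is thus of the form $y+\sigma v$ with $|v|\le1$, and Eq.~\eqref{eq:nondeg} gives $|v-v_\sigma(y)|=O(\sigma^2)$.
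\end{proof}

To this order, the outputs lie on the manifold obtained by running the mean curvature flow for a time $\sigma^2/2$. If $H$ vanishes nowhere and $\sigma$ is small, they all miss $M$.

\section{Learning the sharpness of each sample}\label{sec:sharp}

The Normal reconstruction loss with a learned variance is $|x-\mu|^2/2\sigma^2+D\log\sigma$. Minimizing it over $\sigma$ for each pair $(x,\mu)$, as in \cite{rybkin}, leaves $D\log|x-\mu|$ plus a constant. With a weight $\lambda$ on the rate, this is Eq.~\eqref{eq:vae} for the kernel $k_{s,\infty}$ with $s=D/\lambda$. We now study $k_{s,\sigma}$ for $s$ just below $d$. For $\sigma=\infty$, this corresponds to a weight $\lambda$ just above $D/d$.

\subsection{Decoders that stay on the data}

Let $d\ge1$ be a real number. We say that $P$ is \emph{$(d,\Lambda)$-regular} if, for some $a>0$,
\begin{align*}
 P(B(x,r))&\ge a\,r^d &&\text{for } x\in S,\ 0<r\le\ell/(2d),\\
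 P(B(c,r))&\le\Lambda a\,r^d &&\text{for } c\in\R^D,\ r>0 .
\end{align*}
This is Ahlfors regularity, with a scale-invariant constant $\Lambda\ge1$. It holds for densities bounded above and below on finite unions of compact Lipschitz $d$-manifolds, with or without boundary. It also holds for the natural measures on self-similar sets of dimension $d$ with the open set condition. Put
\[
 \gamma=\frac1{4+\log d},\qquad \eps_0=\frac{\gamma}{10\Lambda},\qquad
 \eta(\mu)=\min\Big(1,\frac{\dist(\mu,S)}\ell\Big)^{\gamma}.
\]

\begin{theorem}\label{th:main}
Assume that $P$ is $(d,\Lambda)$-regular. Let $k=k_{s,\sigma}$, with $s=d-\eps$, $0<\eps\le\eps_0$ and any $\sigma\in(0,\infty]$. Then an optimal $Q$ exists, and every probability measure $Q$ satisfies
\begin{equation}
 L(Q)-\min L\ \ge\ \frac12\int\eta\,dQ .
 \label{eq:penalty}
\end{equation}
In particular, every optimal $Q$ is supported in $S$. Its Wasserstein distance to the data satisfies
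\[
 W_1(Q,P)\le5\Lambda\eps\min(\sigma,\ell).
\]
\end{theorem}

The proof rests on the next lemma. An output lying off $S$ can be replaced by a random output on $S$ which gives a higher likelihood to \emph{every} data point.

\begin{lemma}\label{lem:sweep}
Under the assumptions of Theorem~\ref{th:main}, there are probability measures $\omega_\mu$ on $S$, depending measurably on $\mu\in\R^D$, such that
\[
 \int k(x-y)\,d\omega_\mu(y)\ \ge\ (1+\eta(\mu))\,k(x-\mu)\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{proof}
Let $r=\dist(\mu,S)$. If $r=0$, take $\omega_\mu=\delta_\mu$. If $r>\ell$, move $\mu$ toward its projection on the convex hull of $S$. All distances to points of $S$ decrease, and we may stop when $r=\ell$. It is thus enough to treat $0<r\le\ell$. Define
\[
 d\omega_\mu(y)=Z^{-1}\,|y-\mu|^{-d-\gamma}\,dP(y),\qquad A=\Lambda ad/\gamma,
\]
where $Z$ is the normalizing constant. Since $\gamma\le1/4$, Eq.~\eqref{eq:layer} applied to $\psi(t)=\max(t,r)^{-d-\gamma}$ gives
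\begin{equation}
 Z\le\Lambda a\,(1+d/\gamma)\,r^{-\gamma}\le\tfrac54A\,r^{-\gamma}.
 \label{eq:Z}
\end{equation}
Fix $x\in S$. Put $\rho=|x-\mu|\le2\ell$ and $\zeta=\rho^2/\sigma^2$. For $y\in S$, write
\[
 t=|y-\mu|,\qquad u=|x-y|,\qquad G(y)=\frac{k(u)}{k(\rho)}-1 .
\]
We bound the negative and positive parts of $G$ separately.

\emph{Negative part.} Let $m=d+3\zeta/2\ge1$. If $t\le\rho$, then $u\le\rho+t$ gives
\[
 \frac{k(u)}{k(\rho)}\ge\Big(1+\frac t\rho\Big)^{-s}\exp\Big(-\frac{2\rho t+t^2}{2\sigma^2}\Big)\ge e^{-mt/\rho}.
\]
Hence $G_-\le\min(1,mt/\rho)$ for all $t$. The function $\min(1,mt/\rho)\,t^{-d-\gamma}$ is nonincreasing, so Eq.~\eqref{eq:layer} yields
\begin{equation}
 \int G_-\,t^{-d-\gamma}\,dP
 \le\Lambda ad\int_0^\infty\min\Big(1,\frac{mt}\rho\Big)\frac{dt}{t^{1+\gamma}}
 =\frac{A}{1-\gamma}\Big(\frac m\rho\Big)^\gamma
 \le4A\,e^{3\zeta/8}\rho^{-\gamma}.
 \label{eq:neg}
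\end{equation}
The last step uses $m^\gamma\le d^\gamma(1+3\zeta/2)^{1/4}\le e\cdot e^{3\zeta/8}$ and $4e/3<4$.

\emph{Positive part.} For $0<u_0\le\ell/(2d)$, the lower regularity bound gives
\begin{equation}
 \int_{B(x,u_0)}(u^{-s}-u_0^{-s})\,dP(y)
 =s\int_0^{u_0}P(B(x,u))\,\frac{du}{u^{s+1}}\ \ge\ \frac{sa\,u_0^\eps}{\eps}.
 \label{eq:ball}
\end{equation}
Take $u_0=\rho/(4d)$. On $B(x,u_0)$ we have $t\le\rho(1+\frac1{4d})$, so $t^{-d-\gamma}\ge e^{-5/16}\rho^{-d-\gamma}$. On the same ball,
\[
 G=(\rho/u)^s\,e^{(\rho^2-u^2)/2\sigma^2}-1\ \ge\ e^{3\zeta/8}\rho^s\,(u^{-s}-u_0^{-s}).
\]
The condition $\eps\le\eps_0$ implies
\begin{equation}
 (4d)^{-\eps}\ge e^{-1/10},\qquad s\ge\tfrac{39}{40}\,d,\qquad ad/\eps\ge10A .
 \label{eq:consts}
\end{equation}
Combining these bounds,
\begin{equation}
 \int G_+\,t^{-d-\gamma}\,dP\ \ge\ \tfrac{39}4\,e^{-5/16-1/10}A\,e^{3\zeta/8}\rho^{-\gamma}\ \ge\ 6A\,e^{3\zeta/8}\rho^{-\gamma}.
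 \label{eq:pos}
\end{equation}
Eqs.~\eqref{eq:Z}, \eqref{eq:neg} and \eqref{eq:pos} give $\int G\,d\omega_\mu\ge\frac85(r/\rho)^\gamma\ge\frac85\,2^{-1/4}(r/\ell)^\gamma\ge\eta(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Improving a decoder.} Given $Q$, put
\[
 \alpha=\int\frac{dQ}{1+\eta},\qquad Q'=\frac1\alpha\int\frac{\omega_\mu}{1+\eta(\mu)}\,dQ(\mu).
\]
Then $Q'$ is a probability measure on $S$, and Lemma~\ref{lem:sweep} gives $p_{Q'}\ge p_Q/\alpha$ on $S$. Since $-\log\alpha\ge1-\alpha\ge\frac12\int\eta\,dQ$, we obtain $L(Q')\le L(Q)-\frac12\int\eta\,dQ$.

\emph{Existence.} It remains to minimize $L$ over the weakly compact set of probability measures on $S$. By Eq.~\eqref{eq:layer}, $\sup_\mu\int(k(x-\mu)-N)_+\,dP(x)\to0$ as $N\to\infty$. Truncating $k$ at height $N$ thus shows that $Q\mapsto p_Q$ is continuous from the weak topology to $L^1(P)$. As $p_Q\ge k(\ell)>0$ on $S$, the loss $L$ is finite and continuous on this set. This proves existence, and Eq.~\eqref{eq:penalty} follows.

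\emph{Distance to the data.} Let $Q$ be optimal, $\mu\in S$ and $r\le\ell$. Integrate the inequality $V\le1$ against $P$ over the ball $B(\mu,r+\frac r{4d})$. This ball contains $B(x,\frac r{4d})$ for every $x\in B(\mu,r)$. By Fubini's theorem and Eq.~\eqref{eq:ball},
\[
 \Lambda a\,e^{1/4}r^d\ \ge\ \nu(B(\mu,r))\;e^{-r^2/32\sigma^2}\,\frac{sa}\eps\Big(\frac r{4d}\Big)^\eps .
\]
With Eq.~\eqref{eq:consts}, this gives
\[
 \nu(B(\mu,r))\le\Phi(r):=\frac{3\Lambda\eps}{2s}\,r^se^{r^2/32\sigma^2}.
\]
By Lemma~\ref{lem:kkt}, $k(x-\mu)\,d\nu(x)\,dQ(\mu)$ is a coupling of $P$ and $Q$. Given $\mu$, Eq.~\eqref{eq:layer} bounds the probability that $|x-\mu|>r$ by $k(r)\Phi(r)+\int_r^\ell k\,d\Phi$. Integrating over $r\in(0,\ell)$,
\[
 W_1(Q,P)\le\int_0^\ell k\,(\Phi+r\Phi')\,dr
 =\frac{3\Lambda\eps}{2s}\int_0^\ell\Big(1+s+\frac{r^2}{16\sigma^2}\Big)e^{-15r^2/32\sigma^2}dr .
\]
As $s\ge39/40$, this is at most $3.1\,\Lambda\eps\int_0^\ell e^{-13r^2/32\sigma^2}dr\le5\Lambda\eps\min(\sigma,\ell)$.
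\end{proof}

Unlike the Normal model, this model does not need $\sigma$ to match the scale of the data. Eq.~\eqref{eq:penalty} also applies to a VAE with restricted networks or a Gaussian encoder, whose loss is at least $L(Q)$. If that loss is within $\delta$ of the unrestricted optimum, then $\E\,\eta(\mu(z))\le2\delta$.

Integrating Lemma~\ref{lem:sweep} gives the maximum principle announced in Section~\ref{sec:formal}: for every finite measure $\nu$ on $S$, $\sup_{\R^D}k*\nu=\sup_Sk*\nu$.

\subsection{External control of the rate}

Choosing $s$ requires knowing $d$. This can be avoided by prescribing the rate. Let $\mathcal R$ be the rate of a VAE, and let $\mathcal D=\E\log|x-\mu(z)|$, with $x\sim P$ and $z\sim q(\cdot|x)$. Minimizing $\mathcal D$ amounts to maximizing the mean of the per-sample peak signal-to-noise ratio (PSNR).

\begin{corollary}\label{cor:psnr}
Assume that $P$ is $(d,\Lambda)$-regular, and let
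\[
 R\ \ge\ R_0:=20\,d\,(4+\log d)\,\Lambda\log(3\Lambda).
\]
The minimum of $\mathcal D$ over all VAEs with $\mathcal R\le R$ is attained. For every minimizer, $Q$ is optimal for a kernel $k_{d-\eps,\infty}$ with $0<\eps\le2d\log(3\Lambda)/R$. Consequently,
\[
 \supp Q\subset S\qquad\text{and}\qquad W_1(Q,P)\le10\,d\,\Lambda\log(3\Lambda)\,\ell/R .
\]
\end{corollary}

\begin{proof}
Rescale the data so that $\Lambda a=1$, which forces $\ell\ge1$. Let $L^*(s)$ be the infimum of $\mathcal R+s\mathcal D$, that is, $\inf L$ for the kernel $|x|^{-s}$. For $0<s<d$ and $\eps=d-s$,
\[
 \int|x-\mu|^{-s}\,dP(x)\le s\int_0^\infty\min(1,u^d)\,u^{-s-1}\,du=d/\eps .
\]
By Jensen's inequality, $L^*(s)\ge-\log(d/\eps)$. For $\eps\le\eps_0$, Eqs.~\eqref{eq:ball} and \eqref{eq:consts} give $p_P\ge2d/(3\Lambda\eps)$ on $S$. Taking $Q=P$, we get
\[
 L^*(s)\le-\log(d/\eps)+\log(3\Lambda/2)<0 .
\]
Consider an optimal $Q$ for such an $s$, with its posterior as encoder. Then $\mathcal R=L^*(s)-s\mathcal D$, and $L^*(s')\le L^*(s)+(s'-s)\mathcal D$ for all $s'\in(0,d)$. The choices $s'=d-3\Lambda\eps$ and $s'=d-\eps/2$ give respectively
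\[
 \frac{\log2}{3\Lambda\eps}\le-\mathcal D\le\frac{2\log(3\Lambda)}\eps .
\]
Hence
\begin{equation}
 \frac{s\log2}{3\Lambda\eps}-\log\frac d\eps\ \le\ \mathcal R\ \le\ \frac{2d\log(3\Lambda)}\eps .
 \label{eq:rate}
\end{equation}
Thus $\mathcal R\le R_0$ at $\eps=\eps_0$, and $\mathcal R\to\infty$ as $\eps\to0$.

Let $I$ be a compact subinterval of $[d-\eps_0,d)$. Apply the truncation argument above to $|x|^{-s}$ and to $|x|^{-s}\log|x|$. It shows that $L$ and $\mathcal D$, hence $\mathcal R$, are jointly continuous in $s\in I$ and in $Q$ supported in $S$. The set of pairs $(s,Q)$ with $s\in I$ and $Q$ optimal is therefore compact. Its fibers over $I$ are nonempty and convex, so it is connected.

It follows that some such pair has $\mathcal R=R$. Every VAE with $\mathcal R\le R$ satisfies $s\mathcal D\ge L^*(s)-R$, and this pair achieves equality. Any other VAE achieving equality has $\mathcal R+s\mathcal D\le L^*(s)$, so its $Q$ is optimal. Eq.~\eqref{eq:rate} bounds $\eps$, and Theorem~\ref{th:main} concludes.
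\end{proof}

The order of the mean and the logarithm thus matters. Minimizing the logarithm of the mean squared error leads to the Normal model, and to the bias of Theorem~\ref{th:normal}. Minimizing the mean of the logarithm, at a rate of at least $R_0$, keeps the outputs in the data support.

\subsection{Noisy data}

Theorem~\ref{th:main} is stable under bounded noise. The constant below is large, but depends neither on $\sigma$ nor on $D$.

\begin{corollary}
Let $P$ and $k$ be as in Theorem~\ref{th:main}. Let $P'$ be any distribution supported within a distance $\delta$ of $S$, with $0<\delta\le\ell/2$. Every $Q$ that is optimal for the data $P'$ is supported within a distance $41d^2\,4^{1/\eps}\delta$ of $S$.
\end{corollary}

\begin{proof}
Let $\mu$ be a point of the convex hull of $\supp P'$ lying farther from $S$ than this. Define $\omega_\mu$ by the formula in the proof of Lemma~\ref{lem:sweep}, and follow that proof with $x\in\supp P'$. We still have $\rho\le2\ell$, and Eq.~\eqref{eq:neg} is unchanged.

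Moreover $u_0=\rho/(4d)\ge4^{1/\eps}\cdot10d\delta$. For $10d\delta\le u\le u_0$ we have $P(B(x,u))\ge a(u-\delta)^d\ge\frac9{10}au^d$. So Eqs.~\eqref{eq:ball} and \eqref{eq:pos} hold up to a factor $\frac9{10}\cdot\frac34>\frac23$, and $\int G\,d\omega_\mu>0$. Integrating in $x$ gives $V(\mu)<\int V\,d\omega_\mu\le1$. By Lemma~\ref{lem:kkt}, such points carry no mass.
\end{proof}

\section{Inspecting smooth manifolds}\label{sec:smooth}

For smooth data, the outputs also cover the whole manifold, and the admissible exponents can be determined exactly.

\begin{theorem}\label{th:smooth}
Assume smooth data and fix $s_0\in(0,1)$. There are $c_*,C>0$, depending only on $M$, $f$ and $s_0$, with the following property. Let $\max(s_0,d-1)\le s<d$ and $\sigma\in(0,\infty]$, and put $\eps=d-s$ and $\tau=\min(\sigma,1)$. If $\eps\tau^2\le c_*$, then the kernel $k_{s,\sigma}$ has a unique optimal $Q$. Its support is $M$, it has a density with respect to $P$, and
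\[
 \sup_M\Big|\frac{dQ}{dP}-1\Big|\le C\eps\tau^2 .
\]
\end{theorem}

\begin{proof}
We solve the optimality conditions on $M$, and then check that $V<1$ off $M$. All constants are uniform in $s$ and $\sigma$. Let $\Delta$ be the Laplace--Beltrami operator of $M$, and $\mathcal H^m$ the associated Sobolev spaces.

Put $w(x,y)=\exp\big(\frac12(\tau^{-2}-\sigma^{-2})|x-y|^2\big)$. Since $0\le\tau^{-2}-\sigma^{-2}\le1$, these functions form a bounded set in $C^\infty(M\times M)$. Let $T_t$ be the integral operator on $M$ with kernel $\phi_t(x-y)w(x,y)$, and let $\beta\sim\mathrm{Beta}(\eps/2,s/2)$. By Eq.~\eqref{eq:beta} with $n=d$, the operator
\[
 K=\E\,T_{\tau^2\beta}
\]
has kernel $\kappa\,k_{s,\sigma}(x-y)$, where $\kappa$ is comparable to $\eps\tau^{-\eps}$. We work with $k=\kappa k_{s,\sigma}$, which has the same optimal measures. Since $\eps\le1$, the Beta density gives
\begin{equation}
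 \E\beta\le\E\sqrt\beta\le C\eps,\qquad \Pr(\beta\le b)\ge c\,b^{\eps/2}\ge c\sqrt b\quad(0<b\le1).
 \label{eq:betabounds}
\end{equation}

\emph{Step 1: comparison with the heat semigroup.} Comparisons of this kind are standard in manifold learning \cite{belkin}. We use the computation behind Huisken's monotonicity formula \cite{huisken}. Let $\top$ and $\perp$ denote the tangent and normal components at $x$. The operator $E_t=(\partial_t-\frac12\Delta)T_t$ has kernel
\[
 \phi_t(x-y)\Big[\,w\,\frac{|(x-y)^\perp|^2}{2t^2}+w\,\frac{H(x)\cdot(x-y)}{2t}
 +\frac{(x-y)^\top\cdot\nabla_xw}{t}-\frac{\Delta_xw}2\Big].
\]
This is a sum of kernels $t^{-j}\chi(x,y)\phi_t(x-y)$, with $\chi$ smooth and $\chi=O(|x-y|^{2j})$. By Schur's test, such kernels define operators bounded on $L^2$, uniformly in $t\le1$.

Taking the commutator with a smooth vector field $X$ on $M$ applies $X_x+X_y+\operatorname{div}X(y)$ to the kernel. The field $X_x+X_y$ is tangent to the diagonal, so it preserves orders of vanishing there, including that of $|x-y|^2$. The commutator is therefore a sum of kernels of the same type. By induction, $E_t$ is bounded on each $\mathcal H^m$, $m\in\mathbb N$, uniformly in $t\le1$.

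As $T_tu\to u$ for smooth $u$ when $t\to0$, Duhamel's formula gives
\[
 T_t-e^{t\Delta/2}=\int_0^te^{(t-t')\Delta/2}E_{t'}\,dt' .
\]
Let $J=(I-\tau^2\Delta)^{1/2}$. By the spectral theorem, $\|Je^{t\Delta/2}\|\le1+\tau/\sqrt t$ on each $\mathcal H^m$. Hence
\begin{equation}
 \|J(T_t-e^{t\Delta/2})\|_{\mathcal H^m\to\mathcal H^m}\le C_m\,\tau\sqrt t\qquad(0<t\le\tau^2).
 \label{eq:duhamel}
\end{equation}

\emph{Step 2: solving on $M$.} Let $F=\E\,e^{\tau^2\beta\Delta/2}$. It acts on an eigenfunction of $-\Delta$ with eigenvalue $\xi$ by the factor $F(\xi)=\E\,e^{-\tau^2\beta\xi/2}$. By Eq.~\eqref{eq:betabounds}, with $b=(1+\tau^2\xi)^{-1}$,
\[
 F(\xi)\ge c\,(1+\tau^2\xi)^{-1/2},\qquad 0\le1-F(\xi)\le C\eps\tau^2\xi .
\]
So $F^{-1}J^{-1}$ is uniformly bounded. By Eqs.~\eqref{eq:betabounds} and \eqref{eq:duhamel}, the operator $N=F^{-1}(K-F)$ has norm at most $C_m\eps\tau^2$ on $\mathcal H^m$. We have $K=F(I+N)$. For $c_*$ small and $u\in\mathcal H^{m+3}$, the equation $Kv=u$ thus has the solution $v=(I+N)^{-1}F^{-1}u$, and
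\begin{equation}
 \|v-u\|_{\mathcal H^m}\le C_m\,\eps\tau^2\,\|u\|_{\mathcal H^{m+3}} .
 \label{eq:inverse}
\end{equation}
Fix an integer $m>d/2$. Apply Eq.~\eqref{eq:inverse} at order $m+3$ to $u=1$, and call the solution $h$. Then $f/h=f+O(\eps\tau^2)$ in the Banach algebra $\mathcal H^{m+3}$. Apply Eq.~\eqref{eq:inverse} at order $m$ to $u=f/h$, and call the solution $g$. By Sobolev embedding, $h$ and $g$ are continuous and, uniformly on $M$,
\[
 Kh=1,\qquad Kg=f/h,\qquad h=1+O(\eps\tau^2),\qquad g=f+O(\eps\tau^2).
\]
For $c_*$ small, $g>0$ and $\frac12\le h\le2$. As $K$ is symmetric, $\int g=\int g\,Kh=\int h\,Kg=1$. Thus $Q=g\,dx$ is a probability measure with support $M$. Its potential is $V(\mu)=\int_Mk(x-\mu)h(x)\,dx$, which equals $1$ on $M$.

\emph{Step 3: $V<1$ off $M$.} Let $y$ be a point of $M$ nearest to $\mu$, and $n=|\mu-y|>0$. Assume first that $n\le n_0$, where $n_0\le\min(1,1/(2C_0))$ is chosen below. Put $\theta=\sqrt{1-C_0n}$ and $r=|x-y|$. By Eq.~\eqref{eq:reach} and $V(y)=1$,
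\[
 V(\mu)-1\le\int_M\big[k(\theta r)-k(r)\big]h\,dx-\int_M\big[k(\theta r)-k\big(\sqrt{\theta^2r^2+n^2}\big)\big]h\,dx .
\]
The first bracket is at most $C\kappa\,n\,r^{-s}e^{-r^2/8\sigma^2}$. By Eq.~\eqref{eq:layer}, the first integral is at most $C\kappa n\tau^\eps/\eps\le C_1n$.

The second bracket is nonnegative. For $r\le\frac12\min(n,\tau)$, it is at least $(1-2^{-s_0})k(\theta r)\ge c\kappa r^{-s}$. As in Eq.~\eqref{eq:ball}, the second integral is then at least $c\kappa\min(n,\tau)^\eps/\eps$. Therefore
\begin{equation}
 V(\mu)-1\le C_1n-c_1\min(n/\tau,1)^\eps ,
 \label{eq:cusp}
\end{equation}
with $C_1$ and $c_1$ independent of $n_0$.

Choose $n_0$ so that $C_1\sqrt{n_0}<c_1$. If $\eps\le1/2$, then $\min(n/\tau,1)^\eps\ge\sqrt n$, and the right-hand side of Eq.~\eqref{eq:cusp} is negative. If $1/2<\eps\le1$, then $\tau^2\le2c_*$, so $C_1\tau<c_1$ for $c_*$ small. The right-hand side is then at most $C_1n-c_1\min(n/\tau,1)<0$.

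Finally, for $n\ge n_0$ and $c_*$ small,
\[
 V(\mu)\le Ck(n_0)\le C'\eps\tau^{-1}e^{-n_0^2/2\sigma^2}\le C''\eps\tau^2<1 .
\]

\emph{Step 4: optimality and uniqueness.} By Lemma~\ref{lem:kkt}, $Q$ is optimal. Let $Q'$ be another optimal measure. Equality in Eq.~\eqref{eq:jensen} forces $Q'(M)=1$, and $p_{Q'}=Kg$ almost everywhere on $M$. For $u\in C^\infty(M)$, Step~2 provides a continuous $v$ with $Kv=u$. Then
\[
 \int u\,dQ'=\int_Mv\,p_{Q'}\,dx=\int_Mv\,Kg\,dx=\int_Mug\,dx,
\]
so $Q'=Q$.
\end{proof}

Eq.~\eqref{eq:cusp} explains the threshold. By leaving the manifold to a distance $n$, an output gains at most a multiple of $n$ from the curvature. It loses a multiple of $(n/\tau)^{d-s}$ from the nearby data. For $s\ge d-1$ and small $\tau$, the loss prevails.

\begin{corollary}\label{cor:window}
Assume smooth data and fix $s\ge0$. If $s>0$ and $d-1\le s<d$, then for all small $\sigma$ the optimal $Q$ for $k_{s,\sigma}$ has support $M$. For any other $s$, and any finite $\sigma$, there is no optimal $Q$ with support $M$.
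\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{th:smooth}. Theorem~\ref{th:nogo} applies with $b=0$ if $s=0$, and with $b=s+1$ if $0<s<d-1$. If $s\ge d$, then $p_Q=\infty$ on $M$ as soon as $Q$ dominates a positive multiple of $P$. The loss is then $-\infty$ wherever the remaining mass lies, and there is no finite optimum.
\end{proof}

Theorem~\ref{th:smooth} also covers $\sigma=\infty$ when $s$ is close to $d$. Together with Corollary~\ref{cor:psnr}, it shows that for smooth data and a large rate $R$, a PSNR-optimal VAE has $\supp Q=M$ and $dQ/dP=1+O(1/R)$.

Let us return to the uniform distribution on the sphere \cite{berger}, and take $s=D-\frac32$. Away from the origin, the Euclidean Laplacian of $k=k_{s,\sigma}$ equals
\[
 k(r)\Big(\frac s{2r^2}+\frac{D-3}{\sigma^2}+\frac{r^2}{\sigma^4}\Big)\ \ge\ k(r)\Big(\frac1{2r}-\frac r{\sigma^2}\Big)^2\ \ge\ 0 .
\]
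For $Q=P$, the potential $V$ is continuous, equal to $1$ on the sphere, subharmonic off the sphere, and tends to zero at infinity. Hence $V\le1$. The data distribution itself is thus optimal for every $\sigma$, including the values at which the Normal model collapses to a point.

\section{Conclusion and Perspectives}

For an ideal VAE, exact identification of the data manifold depends on the order of the singularity of the observation model. Symmetric unimodal models with a smooth peak fail at every scale. Within the family of Eq.~\eqref{eq:family}, smooth data are identified at small $\sigma$ precisely when $s>0$ and $d-1\le s<d$. When $s$ is close to $d$, the outputs stay in the data support under Ahlfors regularity alone, for every $\sigma$. The model is isotropic, and needs no estimate of the tangent spaces.

These results concern the decoder outputs $\mu(z)$, not samples of $p(x|z)$, and they do not address the training dynamics. The constant $\Lambda$ can be large, possibly exponential in $d$. For data that are regular but not smooth, we prove the inclusion $\supp Q\subset S$ and not the reverse one.

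A first perspective concerns finite samples. The empirical loss of a singular model is unbounded below, so the singularity has to be truncated at a scale related to the sample size. A second one concerns the inference model. The optimal posterior is itself singular, and we do not know how close to the optimum a Gaussian encoder can get. Eq.~\eqref{eq:beta} suggests giving the encoder a random scale as well.

\begin{thebibliography}{99}

\bibitem{alemi} A.~Alemi, B.~Poole, I.~Fischer, J.~Dillon, R.~Saurous and K.~Murphy. Fixing a broken ELBO. \emph{ICML}, 2018.

\bibitem{belkin} M.~Belkin and P.~Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. \emph{J. Comput. System Sci.} 74, 2008.

\bibitem{berger} V.~Berger and M.~Sebag. Variational Auto-Encoder: not all failures are equal. arXiv:2003.01972, 2020.

\bibitem{blau} Y.~Blau and T.~Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. \emph{ICML}, 2019.

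\bibitem{calef} M.~Calef and D.~Hardin. Riesz $s$-equilibrium measures on $d$-rectifiable sets as $s$ approaches $d$. \emph{Potential Anal.} 30, 2009.

\bibitem{csiszar} I.~Csisz\'ar. On an extremum problem of information theory. \emph{Studia Sci. Math. Hungar.} 9, 1974.

\bibitem{dai} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.

\bibitem{dytso} A.~Dytso and M.~Cardone. Uniform distribution on $(n-1)$-sphere: rate-distortion under squared error distortion. arXiv:2401.04248, 2024.

\bibitem{fang} K.-T.~Fang, S.~Kotz and K.~W.~Ng. \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall, 1990.

\bibitem{huisken} G.~Huisken. Asymptotic behavior for singularities of the mean curvature flow. \emph{J. Differential Geom.} 31, 1990.

\bibitem{kingma} D.~Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem{koehler} F.~Koehler, V.~Mehta, C.~Zhou and A.~Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. \emph{ICLR}, 2022.

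\bibitem{landkof} N.~S.~Landkof. \emph{Foundations of Modern Potential Theory}. Springer, 1972.

\bibitem{lindsay} B.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.

\bibitem{loaiza} G.~Loaiza-Ganem, B.~Ross, J.~Cresswell and A.~Caterini. Diagnosing and fixing manifold overfitting in deep generative models. \emph{TMLR}, 2022.

\bibitem{rezende} D.~Rezende, S.~Mohamed and D.~Wierstra. Stochastic backpropagation and approximate inference in deep generative models. \emph{ICML}, 2014.

\bibitem{reznikov} A.~Reznikov, E.~Saff and O.~Vlasiuk. A minimum principle for potentials with application to Chebyshev constants. arXiv:1607.07283, 2016.

\bibitem{riegler} E.~Riegler, H.~B\"olcskei and G.~Koliander. Lossy compression of general random variables. arXiv:2111.12312, 2021.

\bibitem{rose} K.~Rose. A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40, 1994.

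\bibitem{rybkin} O.~Rybkin, K.~Daniilidis and S.~Levine. Simple and effective VAE training with calibrated decoders. \emph{ICML}, 2021.

\bibitem{takahashi} H.~Takahashi, T.~Iwata, Y.~Yamanaka, M.~Yamada and S.~Yagi. Student-$t$ variational autoencoder for robust density estimation. \emph{IJCAI}, 2018.

\bibitem{zheng} Y.~Zheng, T.~He, Y.~Qiu and D.~Wipf. Learning manifold dimensions with conditional variational autoencoders. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
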